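\documentclass[12pt]{article}
\usepackage[letterpaper, margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\jb}[1]{\langle #1\rangle}
\newcommand{\He}{\mathrm{He}}
\newcommand{\one}{\mathbf{1}}

\title{A Sharp Uncertainty Principle for Floquet Multipliers\\ in Every Dimension}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We find the exact asymptotic minimax error for estimating a simple Floquet multiplier $\lambda$, real or complex, from $n$ cycles of a stable periodic orbit in $\R^{d+1}$ driven by white noise of amplitude $g$. Javeed obtained a Cram\'er-Rao bound from a linear model of planar orbits and conjectured that it extends to higher dimensions. We treat the nonlinear equation, admit all estimators, and let $n\to\infty$ and $g\to0$ together. If $ng^{4m}\to\infty$, $ng^{4m+4}\to0$, and the vector field has $2m+3$ derivatives, the minimax mean squared error is asymptotic to $\binom{m+1+d/2}{m}V/n$, where $V$ is an explicit integral over the orbit. In particular,
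\begin{enumerate}
\item[(a)] the conjectured bound holds in minimax form in every dimension, and we characterize when it is attained;
\item[(b)] regression between cross sections is efficient when $ng^4\to0$; and
\item[(c)] the optimal constant jumps as $n$ passes $g^{-4},g^{-8},\ldots$. In the plane it is successively $1,\frac52,\frac{35}{8},\ldots$ times Javeed's.
\end{enumerate}
\end{abstract}

\section{Introduction}

Consider an unknown vector field $f$ on $\R^{d+1}$ with a stable periodic orbit. We watch a solution of the It\^o equation
\begin{align}\label{eq:sde}
dX=f(X)\,dt+g\,\sigma(X)\,dW
\end{align}
travel $n$ times around the orbit. Here $W$ is a Wiener process, $\sigma$ is a fixed smooth invertible matrix function, and $g>0$ is small. The goal is to estimate a Floquet multiplier $\lambda$ of the noise-free orbit, a problem that arises in the study of locomotion \cite{ahn,guck}.

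Javeed \cite{javeed} modeled the section crossings of a planar orbit by a scalar periodic autoregression. Letting the sections become dense, he arrived at
\begin{align}\label{eq:jav}
\operatorname{var}(T)\ge\frac{1-\lambda^2}{n}\int_0^\tau\frac{ds}{\phi(s)^2\int_0^\tau\phi(t+s)^{-2}dt}
\end{align}
for unbiased estimators $T$, where $\tau$ is the period and $\phi$ is the linearized flow on the Floquet mode. He conjectured the same bound for real and distinct multipliers in higher dimensions, and his simulations suggested that regression between sections is nearly optimal.

The integral in \eqref{eq:jav} can be evaluated. The function $J(s)=\int_s^{s+\tau}\phi^{-2}$ satisfies $J'=(\lambda^{-2}-1)\phi^{-2}$ and $J(\tau)=\lambda^{-2}J(0)$. Hence the right side of \eqref{eq:jav} equals $V_0/n$, where
\begin{align*}
V_0=2|\lambda|^2\log(1/|\lambda|).
\end{align*}
This number involves neither the other modes nor the nonlinearity of $f$, which prompts the question addressed here:
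\begin{quote}
\textit{For the nonlinear equation \eqref{eq:sde}, in any dimension, what is the smallest mean squared error that an estimator of $\lambda$ can guarantee?}
\end{quote}
For $g^{-4m}\ll n\ll g^{-4m-4}$ and sufficiently smooth $f$, the answer (Theorem~\ref{thm:main}) is asymptotically $K_mV/n$. The quantity $V\ge V_0$, defined in \eqref{eq:V}, accounts for the other modes. The factor
\begin{align*}
K_m=\binom{m+1+d/2}{m}=\prod_{j=1}^m\Big(1+\frac{d+2}{2j}\Big)
\end{align*}
accounts for the unknown nonlinear terms.

The closest earlier result we know is \eqref{eq:jav}. Javeed's dissertation \cite{thesis} concerns related estimation problems; we have not seen its full text, and we claim no priority for the elementary evaluation of \eqref{eq:jav}. Ahn and Hogan \cite{ahn} study the bias of regression estimates of a multiplier. Costa et al.\ \cite{costa} give Cram\'er-Rao limits on stability inference for linear Ornstein-Uhlenbeck processes. Xin, Chiu and Sundaram \cite{xin} bound the errors due to noise and nonlinearity when a linearization is learned from designed experiments. Sharp constants for drift estimation in scalar diffusions at a fixed noise level appear in \cite{dalalyan}.

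Since we allow bias, we use the Bayesian form of the Cram\'er-Rao bound, the \emph{van Trees inequality} \cite{gill}. Suppose the likelihood is smooth in $\alpha\in\R^l$, with a mean-zero score and Fisher information $I(\alpha)$. Give $\alpha$ a compactly supported $C^1$ prior density $\varpi$. For smooth real targets $\lambda_1(\alpha),\dots,\lambda_l(\alpha)$ and arbitrary estimators $T_j$,
\begin{align}\label{eq:vt}
\E\sum_{j}(T_j-\lambda_j)^2\ge\frac{\big(\E\sum_j\partial_{\alpha_j}\lambda_j\big)^2}{\E\operatorname{tr}I(\alpha)+\int|\nabla\varpi|^2/\varpi},
\end{align}
where the expectations include the prior. A product of squared cosines on $[-a,a]^l$ has $\int|\nabla\varpi|^2/\varpi=C_l/a^2$, and we always use this prior.

\section{Derivation of the Sharp Uncertainty Principle}

Fix a smooth field $f_0$ with a periodic orbit whose $d$ nontrivial multipliers lie in the open unit disk. Let $\lambda_0$ be an algebraically simple one. Choose smooth coordinates $(\theta,y)\in(\R/\mathbb Z)\times\R^d$ near the orbit, so that the orbit is $\{y=0\}$ and $\theta$ increases along it. We call $\{|y|\le r\}$ the \emph{tube}. For an integer $k\ge3$, let
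\begin{align*}
\cF_\delta=\{f:\|f-f_0\|_{C^k(\text{tube})}\le\delta\},\qquad 0<\delta\le\delta_0.
\end{align*}
Throughout, first $r$ and then $\delta_0$ are fixed sufficiently small.

Multiplying \eqref{eq:sde} by the Jacobian of the coordinate map gives the observable increments
\begin{align}\label{eq:obs}
d\theta^\circ=\omega\,dt+g\,s_0\,dW,\qquad dy^\circ=\omega F\,dt+g\,s_1\,dW,
\end{align}
where $(\omega,\omega F)$ are the components of $f$ and $\omega>0$. These differ from $d\theta$ and $dy$ by It\^o corrections of order $g^2dt$. Each $f\in\cF_\delta$ has a periodic orbit $y=\gamma(\theta)$ continuing that of $f_0$, with $\gamma'=F(\theta,\gamma)$ and $|\gamma|\le r/2$. It has a simple multiplier $\lambda=\lambda(f)$ near $\lambda_0$. Put
\begin{align*}
s=s_1-\gamma's_0,\qquad A(\theta)=\partial_yF(\theta,\gamma(\theta)),\qquad Q(\theta)=(ss^\top/\omega)(\theta,\gamma(\theta)).
\end{align*}
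Let $\Phi(\rho,\theta)$ be the propagator of $z'=Az$ from $\theta$ to $\rho$. Let $\Sigma$ be the periodic, positive definite solution of
\begin{align*}
\Sigma'=A\Sigma+\Sigma A^\top+Q.
\end{align*}
The right and left Floquet modes are a column $v$ and a row $w$ satisfying
\begin{align*}
v'=Av,\quad w'=-wA,\quad v(1)=\lambda v(0),\quad w(1)=\lambda^{-1}w(0),\quad wv=1.
\end{align*}
With $*$ denoting conjugate transpose, define
\begin{align}\label{eq:V}
V=V(f)=|\lambda|^2\int_0^1(wQw^*)\,(v^*\Sigma^{-1}v)\,d\theta.
\end{align}
This is unchanged by periodic linear changes of $z$ and by reparametrization of the orbit. We also record that adding a small $\tilde A$ to $A$ changes the multiplier by
\begin{align}\label{eq:pert}
\lambda\int_0^1w\tilde Av\,d\theta+O(\|\tilde A\|_{L^1}^2),
\end{align}
by variation of constants and the simplicity of $\lambda$.

The path starts at $\theta=0$ and at a point $y_0$ with $|y_0-\gamma(0)|\le g$. Lift $\theta$ to $\R$, and let $t_\rho$ be the first time it equals $\rho$. The data are the whole path up to $t_*$, the earlier of $t_n$ and the exit time from the tube. We study the normalized minimax risk
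\begin{align*}
\cR_\delta(n,g)=\inf_T\ \sup_{f\in\cF_\delta,\ y_0}\ \frac{n\,\E|T-\lambda(f)|^2}{V(f)},
\end{align*}
where $T$ ranges over all measurable functions of the data. All limits are taken along sequences with $n\to\infty$ and $g\to0$.

We begin by computing time averages along the nonlinear path. With these, \eqref{eq:vt} gives a lower bound. We match it by regression between sections for short records, and by polynomial fits for long ones. Last, we compare $V$ with $V_0$ and assemble the theorem.

\subsection{Asymptotic Moments of the Path}

In this subsection $n\le g^{-2k}$. Constants $c,C>0$ are uniform in $f\in\cF_{\delta_0}$ and $y_0$. We write $Y=O_*(a)$ if, for every finite $q$, we have $\|Y\|_{L^q}\le C_qa$ for small $g$, with the same uniformity. Let $\jb z=(1+|z|^2)^{1/2}$.

Set $u=y-\gamma(\theta)$, $Z=u/g$, and $G(\theta,u)=F(\theta,\gamma+u)-\gamma'$. It\^o's formula gives
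\begin{align}\label{eq:Z}
d\theta=(\omega+g^2\iota_0)\,dt+g\,s_0\,dW,\qquad dZ=\big(\omega\,G(\theta,gZ)/g+g\iota\big)dt+s\,dW,
\end{align}
with $\iota_0,\iota$ bounded in $C^1$. Extend $\omega,\iota_0,\iota,s_0,s$ and $G-Au$ beyond the tube by evaluating them at the projection of $y$ onto $\{|y|\le r\}$. Then $\omega$ and $|s_0|$ are bounded above and below, $ss^\top=\omega Q+O(|u|)$, and
\begin{align*}
|G-Au|\le C\min(|u|^2,r|u|)
\end{align*}
with $C$ independent of $r$. From now on $(\theta,Z)$ denotes the extended process, which agrees with the original one until it leaves the tube.

Let $\cL$ be its generator. The generator of the linearized model is
\[
\cL_0=\partial_\theta+Az\cdot\nabla+\tfrac12\operatorname{tr}(Q\nabla^2),
\]
where $\nabla$ acts on $z$. Comparing coefficients gives
\begin{align}\label{eq:gen}
|\cL U-\omega\cL_0U|\le C\jb z^2\Big[g\big(|\nabla U|+|\nabla^2U|+|\nabla\partial_\theta U|\big)+g^2\big(|\partial_\theta U|+|\partial_\theta^2U|\big)\Big].
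\end{align}
For the standard tools of stochastic calculus used below, including the Burkholder-Davis-Gundy (BDG) inequality, see \cite{ry}.

\begin{lemma}\label{lem:mom}
\textup{(a)} Uniformly in $\rho\ge0$, both $t_{\rho+1}-t_\rho$ and $\sup_{[t_\rho,t_{\rho+1}]}|Z|$ are $O_*(1)$. Consequently $\sup_{[0,t_n]}\jb Z^j=O_*(g^{-1/4})$ for every $j$, and the probability of leaving the tube by time $t_n$ is $O(g^q)$ for every $q$.

\textup{(b)} For a $1$-periodic function $\kappa$, we have $\int_0^{t_n}|\kappa(\theta)|\,dt=O_*(n\|\kappa\|_{L^1[0,1]})$.
\end{lemma}

\begin{proof}
(a) The periodic matrix $P(\theta)=\int_\theta^\infty\Phi(\rho,\theta)^\top\Phi(\rho,\theta)\,d\rho$ solves $P'+A^\top P+PA=-I$. Put $\Lambda=1+z^\top Pz$. For small $r$ and $g$, \eqref{eq:Z} gives $\cL\Lambda\le-c\Lambda+C$. The quadratic variation of $\Lambda$ has density at most $C(\Lambda+g^2\Lambda^2)$. Thus, for each integer $q\ge1$ and small $g$,
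\begin{align}\label{eq:lyap}
\cL\Lambda^q\le-c\Lambda^q+C_q.
\end{align}
For a small $\varepsilon>0$ it follows that $\cL(e^{\varepsilon\theta}\Lambda^q)\le C_qe^{\varepsilon\theta}$, while $\cL e^{\varepsilon\theta}\ge c\varepsilon e^{\varepsilon\theta}$. So $e^{\varepsilon\theta}(\Lambda^q-C')$ is a local supermartingale for a suitable $C'$, and it is bounded below until $t_\rho$. Stopping at $t_\rho$ shows that $\E\Lambda_{t_\rho}^q$ is bounded uniformly in $\rho$. By \eqref{eq:lyap} and the strong Markov property, so is $\E\Lambda^q_{t_\rho+t}$ for all $t\ge0$.

The phase has drift at least $c$ and a bounded diffusion coefficient, so $\mathbb P(t_{\rho+1}-t_\rho>t)\le Ce^{-ct}$. By the Minkowski and Cauchy-Schwarz inequalities,
\[
\Big\|\int_{t_\rho}^{t_{\rho+1}}\Lambda^2dt\Big\|_{L^q}\le\int_0^\infty\mathbb P(t_{\rho+1}-t_\rho>t)^{1/(2q)}\,\|\Lambda_{t_\rho+t}^2\|_{L^{2q}}\,dt\le C_q.
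\]
It\^o's formula and BDG now give $\sup_{[t_\rho,t_{\rho+1}]}\Lambda=O_*(1)$. Summing over cycles yields $\E\sup_{[0,t_n]}\jb Z^q\le C_qg^{-2k}$ for every $q$. Both consequences follow, since an exit requires $|Z|\ge r/(2g)$.

(b) Let $L^x$ be the local time of $\theta$ at $x$, and let $\varphi(\theta)=\min(1,e^{-c(\theta-x)/g^2})$. For small $c$ we have $\cL\varphi\le0$ away from $x$. By the It\^o-Tanaka formula, $\varphi(\theta_t)+cL_t^x/(2g^2)$ is a nonnegative supermartingale. Hence $\E L^x_\infty\le Cg^2$ from every starting point. Also, a level $x<0$ is reached from $\theta=0$ with probability at most $e^{cx/g^2}$. Write $(L_\infty^x)^q$ as $q!$ times an ordered integral and apply the Markov property repeatedly. This gives
\[
\E(L^x_\infty)^q\le q!\,(Cg^2)^q\min(1,e^{cx/g^2}).
\]
By the occupation formula, $\int_0^{t_n}|\kappa(\theta)|dt\le Cg^{-2}\int_{-\infty}^n|\kappa(x)|L_\infty^x\,dx$. Minkowski's inequality finishes the proof.
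\end{proof}

Write $\E_\theta$ for expectation over $z\sim N(0,\Sigma(\theta))$. The next lemma uses the Poisson equation method familiar from averaging theory \cite{pv}. It allows weights concentrated on arcs as short as $g$.

\begin{lemma}\label{lem:avg}
Let $\pi(z)$ be a polynomial of bounded degree with bounded coefficients.

\textup{(a)} For $0\le\rho<1$,
\[
\frac1n\sum_{l=0}^{n-1}\pi(Z_{t_{\rho+l}})=\E_\rho\pi+O_*(g+n^{-1/2}).
\]

\textup{(b)} Let $\kappa$ be $1$-periodic, with $\|\kappa\|_{L^1[0,1]}\le C$. Suppose that $\sup|\kappa|$ and its total variation over a period are at most $C/g$. Then
\[
\frac1n\int_0^{t_n}\kappa(\theta)\pi(Z)\,\omega\,dt=\int_0^1\kappa(\theta)\,\E_\theta\pi\,d\theta+O_*(g^{3/4}+n^{-1/2}).
\]
\end{lemma}

\begin{proof}
For $\theta\le\rho$, let $P_{\theta,\rho}\pi(z)$ be the mean of $\pi$ under the Gaussian law with mean $\Phi z$ and covariance $\Sigma(\rho)-\Phi\Sigma(\theta)\Phi^\top$, where $\Phi=\Phi(\rho,\theta)$. This is the transition operator of $\cL_0$. Therefore $\Delta_\rho(\theta,z)=P_{\theta,\rho}\pi(z)-\E_\rho\pi$ satisfies
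\[
\cL_0\Delta_\rho=0,\qquad\Delta_\rho(\rho,z)=\pi(z)-\E_\rho\pi.
\]
It is a polynomial in $z$. Its coefficients are polynomials in $\Phi,\Sigma(\theta),\Sigma(\rho)$ that vanish when $\Phi=0$. They and their first two $\theta$-derivatives are thus $O(e^{-c(\rho-\theta)})$.

(a) For any $\rho\ge0$, set $U_\rho=\sum_{l\ge0}\Delta_{\rho+l}$ on $\theta\le\rho$. Then $\cL_0U_\rho=0$ and $U_\rho(\rho,z)-U_{\rho+1}(\rho,z)=\pi(z)-\E_\rho\pi$. Apply It\^o's formula to $U_{\rho+1}$ on $[t_\rho,t_{\rho+1}]$. By \eqref{eq:gen} and Lemma~\ref{lem:mom}(a),
\[
\pi(Z_{t_\rho})-\E_\rho\pi=U_\rho(\rho,Z_{t_\rho})-U_{\rho+1}(\rho+1,Z_{t_{\rho+1}})+\mu_\rho+O_*(g),
\]
where $\mu_\rho=O_*(1)$ is a martingale increment. Sum over $n$ cycles. The first two terms telescope, and the martingale is $O_*(\sqrt n)$ by BDG.

(b) Mollifying $\kappa$ preserves the hypotheses, and Lemma~\ref{lem:mom} permits passage to the limit. So assume $\kappa$ is smooth, and put
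\[
U(\theta,z)=\int_0^\theta\kappa(\rho)\,\E_\rho\pi\,d\rho-\int_\theta^\infty\kappa(\rho)\Delta_\rho(\theta,z)\,d\rho.
\]
Then $\cL_0U=\kappa\pi$. The second integral has bounded coefficients. The coefficients of $\partial_\theta U$ are $O(1+|\kappa|)$, and those of $\partial_\theta^2U$ are $O(1+|\kappa|+|\kappa'|)$. By \eqref{eq:gen}, for some $j$,
\[
|\cL U-\omega\kappa\pi|\le C\jb z^j\big(g+g|\kappa|+g^2|\kappa'|\big).
\]
The integral of this error over $[0,t_n]$ is $O_*(ng^{3/4})$, by both parts of Lemma~\ref{lem:mom}. In It\^o's formula for $U$, the stochastic integrand is $O(\jb Z^j)$ because $g|\kappa|\le C$. The martingale is therefore $O_*(\sqrt n)$. Finally, $U(n,Z_{t_n})-U(0,Z_0)=n\int_0^1\kappa\,\E_\theta\pi\,d\theta+O_*(1)$.
\end{proof}

\subsection{Applying the van Trees Bound}

By \eqref{eq:pert}, the multiplier responds to the derivative of the drift at $z=0$. The data measure the drift in a Gaussian $L^2$ norm. The constant $K_m$ comes from comparing these two on polynomials.

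Let $\He_\nu$ be the Hermite polynomials of the standard Gaussian on $\R^d$. The functions $e_\nu(\theta,z)=\He_\nu(\Sigma(\theta)^{-1/2}z)/\sqrt{\nu!}$ are orthonormal under $\E_\theta$. For an integer $m\ge0$, define
\begin{align}\label{eq:h}
h(\theta,z)=\sum_{|\nu|\le2m+1}\big(\nabla e_\nu(\theta,0)\,v(\theta)\big)\,e_\nu(\theta,z).
\end{align}
Terms with $|\nu|$ even vanish. Thus $h$ is odd in $z$, and including $|\nu|=2m+2$ would not change it.

\begin{lemma}\label{lem:h}
If $\deg\pi\le2m+1$, then $\E_\theta[h\pi]=\nabla\pi(0)\,v$. Moreover, $\E_\theta|h|^2=K_m\,v^*\Sigma^{-1}v$.
\end{lemma}

\begin{proof}
The first claim follows from orthonormality. For the second, we show that
\[
\sum_{|\nu|\le2m+1}\frac{\partial_i\He_\nu(0)\,\partial_j\He_\nu(0)}{\nu!}
\]
equals $K_m$ when $i=j$ and $0$ otherwise. The factor $\partial_i\He_\nu(0)$ vanishes unless $\nu_i$ is the only odd entry of $\nu$, which settles $i\ne j$. In one variable, $|\He_{2l}(0)|=(2l-1)!!$ and $|\He_{2l+1}'(0)|=(2l+1)!!$, so
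\[
\sum_l\He_l(0)^2\frac{t^l}{l!}=(1-t^2)^{-1/2},\qquad\sum_l\He_l'(0)^2\frac{t^l}{l!}=t(1-t^2)^{-3/2}.
\]
Hence $\sum_\nu(\partial_i\He_\nu(0))^2t^{|\nu|}/\nu!=t(1-t^2)^{-1-d/2}$. Its coefficients through degree $2m+1$ sum to the coefficient of $x^m$ in $(1-x)^{-2-d/2}$, which is $K_m$.
\end{proof}

\begin{proposition}\label{prop:low}
\textup{(a)} If $ng^{4m}\to\infty$ and $n\le g^{-2k}$, then $\liminf\cR_\delta\ge K_m$.

\textup{(b)} If $ng^{2k-2}\to\infty$, then $\cR_\delta\to\infty$.
\end{proposition}

\begin{proof}
(a) Compute $h$ and $w$ at $f_0$. Define real columns $\eta_1,\eta_2$ by $(\eta_1+\mathrm i\eta_2)^\top=\lambda_0hw$. They are smooth and periodic in $\theta$, and they are odd polynomials in $z$ of degree at most $2m+1$. Lemma~\ref{lem:h} gives, at $f_0$,
\begin{align}\label{eq:norm}
\sum_{j=1}^2\int_0^1\E_\theta[\eta_j^\top Q\eta_j]\,d\theta=K_mV(f_0).
\end{align}
Fix $L>0$ and consider the fields
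\[
f^\alpha=f_0+\alpha_1f_1+\alpha_2f_2,\qquad f_j=g\,\sigma s_1^\top\eta_j(\theta,y/g),\qquad|\alpha_j|\le L/\sqrt n,
\]
with $y_0=0$. We have $\|f_j\|_{C^k}\le Cg^{-2m}$ and $\sqrt n\,g^{2m}\to\infty$. So eventually all these fields lie in $\cF_\delta$.

Each $f_j$ vanishes on $y=0$. The orbit and $Q$ are therefore independent of $\alpha$, and $A$ becomes $A+\sum_j\alpha_jQ\nabla\eta_j(\theta,0)$. In particular $\lambda$, $\Sigma$ and $V$ are smooth functions of $\alpha$ that do not depend on $g$. By \eqref{eq:pert} and Lemma~\ref{lem:h}, at $\alpha=0$,
\[
\partial_{\alpha_j}\lambda=\lambda_0\int_0^1wQ\,\E_\theta[h\eta_j]\,d\theta=\int_0^1\E_\theta[(\eta_1+\mathrm i\eta_2)^\top Q\eta_j]\,d\theta.
\]
By \eqref{eq:norm}, then, $\partial_{\alpha_1}\operatorname{Re}\lambda+\partial_{\alpha_2}\operatorname{Im}\lambda=K_mV(f_0)+o(1)$ on our square of parameters.

The time $t_*$ is almost surely finite under every $f^\alpha$. By Girsanov's theorem the laws of the data are equivalent, and the log likelihood is quadratic in $\alpha$. Its $j$th score is $\int_0^{t_*}\eta_j(\theta,Z)^\top s\,dW$, since $s=s_1$ here. This has mean zero by Lemma~\ref{lem:mom}. Use $t_*\le t_n$ and $ss^\top=\omega Q+O(g|Z|)$, and apply Lemma~\ref{lem:avg}(b) to each monomial. Uniformly in $\alpha$,
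\[
\operatorname{tr}I(\alpha)\le\sum_j\E\int_0^{t_n}\eta_j^\top ss^\top\eta_j\,dt=n\big(K_mV(f_0)+o(1)\big).
\]
Now \eqref{eq:vt}, with targets $\operatorname{Re}\lambda$ and $\operatorname{Im}\lambda$, gives
\[
\liminf\cR_\delta\ge\frac{K_m^2V(f_0)}{K_mV(f_0)+C/L^2}.
\]
Let $L\to\infty$.

(b) Fix $\varepsilon>0$ and a smooth compactly supported $\chi$ equal to $1$ near $0$. Let $f_1$ have $\theta$-component $0$ and $y$-component $\omega_0(\theta,0)\,y\,\chi(y/(\varepsilon g))$, where $\omega_0$ is the $\theta$-component of $f_0$. Then $\|f_1\|_{C^k}\le C(\varepsilon g)^{1-k}$. Thus $f_0+\alpha f_1$ eventually lies in $\cF_\delta$ for all $|\alpha|\le1/(\varepsilon\sqrt n)$. This perturbation replaces $A$ by $A+\alpha I$, so $\lambda=\lambda_0e^\alpha$.

Optional stopping of $\theta$ gives $\E t_*\le Cn$, with no restriction on $n$. Since $|f_1|\le C\varepsilon g$, the information is at most $C\varepsilon^2n$. Apply \eqref{eq:vt} to $\operatorname{Re}(T/\lambda_0)$ and the target $e^\alpha$. We obtain $\liminf\cR_\delta\ge c/\varepsilon^2$, and $\varepsilon$ is arbitrary.
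\end{proof}

\subsection{Cross Sections and Their Continuum Limit}

Both of our estimators construct a monodromy matrix and return its eigenvalue nearest $\lambda_0$. They return $0$ if the path leaves the tube, if the construction is not uniquely defined, or if that eigenvalue has modulus greater than $1$. Their error is then at most $2$, so events of probability $o(1/n)$ can be discarded.

The first estimator is the one simulated in \cite{javeed}, written for matrices and with intercepts. Fix $p$, let $\theta_j=j/p$, and let $Y_j$ be the value of $y$ at time $t_{\theta_j}$. For each $0\le i<p$, regress $Y_{j+1}$ on $Y_j$ and a constant by least squares, using the $n$ indices $0\le j<np$ with $j\equiv i\pmod p$. Call the slope $\hat B_i$. The estimate $\hat\lambda_p$ is taken from $\hat B_{p-1}\cdots\hat B_0$.

\begin{proposition}\label{prop:sec}
If $ng^4\to0$, then, uniformly in $f\in\cF_\delta$ and $y_0$,
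\[
n\,\E|\hat\lambda_p-\lambda|^2\to V^{(p)}=|\lambda|^2\sum_{i=0}^{p-1}(v^*\Sigma^{-1}v)(\theta_i)\int_{\theta_i}^{\theta_{i+1}}wQw^*\,d\theta.
\]
Moreover, $V^{(p)}=V+O(1/p)$ uniformly in $f$.
\end{proposition}

\begin{proof}
The nonlinearity enters each step at order $g$. We show that this term is even in $Z$, so that it biases the slope only at order $g^2$. Constants in $O_*$ may depend on $p$.

Fix $j\equiv i$, and let $\rho=\theta_{j+1}$. On $\theta\le\rho$ put $U_0=\Phi(\rho,\theta)z$. Taylor expansion in \eqref{eq:Z} gives $\cL U_0=g\omega\,\Phi(\rho,\theta)b(\theta,z)+O(g^2\jb z^3)$, where
\[
b(\theta,z)=\tfrac12\partial_u^2G(\theta,0)[z,z]+\frac{\iota-Ass_0^\top}{\omega}\Big|_{u=0}.
\]
This polynomial is even in $z$, and its coefficients are $C^1$ in $\theta$ because $k\ge3$. The operators $P_{\theta,x}$ preserve evenness. Hence
\[
U_1(\theta,z)=\int_\theta^\rho\Phi(\rho,x)\,\big(P_{\theta,x}b(x,\cdot)\big)(z)\,dx
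\]
is an even quadratic polynomial, with coefficients bounded in $C^2$ on $\theta\le\rho$. It vanishes at $\theta=\rho$ and solves $\cL_0U_1=-\Phi(\rho,\theta)b$. By \eqref{eq:gen}, $\cL(U_0+gU_1)=O(g^2\jb z^4)$.

Write $z_j=(Y_j-\gamma(\theta_j))/g$ and $B_i=\Phi(\theta_{i+1},\theta_i)$. It\^o's formula and Lemma~\ref{lem:mom}(a) give
\begin{align}\label{eq:step}
z_{j+1}=B_iz_j+g\,\pi_i(z_j)+\xi_j+O_*(g^2).
\end{align}
Here $\pi_i=U_1(\theta_j,\cdot)$ is even and depends only on $i$. The terms $\xi_j=O_*(1)$ are martingale differences, with stochastic integrands $\Phi(\rho,\theta)s+O(g\jb Z^2)$. Their quadratic variations are $\int\Phi Q\Phi^\top\omega\,dt+O_*(g)$. Applying It\^o's formula to a $\theta$-antiderivative of $\Phi Q\Phi^\top$ shows that the conditional covariance of $\xi_j$ is
\begin{align}\label{eq:cov}
\int_{\theta_i}^{\theta_{i+1}}\Phi(\theta_{i+1},\theta)\,Q(\theta)\,\Phi(\theta_{i+1},\theta)^\top d\theta+O_*(g).
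\end{align}

Let $\epsilon=g+n^{-1/2}$, so that $\epsilon^2=o(n^{-1/2})$. The regression has an intercept, so its slope is the same in the variables $z_j$. By Lemma~\ref{lem:avg}(a), the sample covariance of the $z_j$ with $j\equiv i$ is $\Sigma(\theta_i)+O_*(\epsilon)$. Their sample mean and their sample covariance with $\pi_i(z_j)$ are $O_*(\epsilon)$, because odd Gaussian moments vanish. The sample means of $\xi_j$ and $\xi_jz_j^\top$ are $O_*(n^{-1/2})$ by BDG. All these errors are smaller than any fixed constant outside an event of probability $O(\epsilon^8)=o(1/n)$. Off that event, \eqref{eq:step} yields
\[
\hat B_i-B_i=\frac1n\sum_{j\equiv i}\xi_jz_j^\top\Sigma(\theta_i)^{-1}+O_*(\epsilon^2).
\]
Expanding the simple eigenvalue of the product gives
\[
\hat\lambda_p-\lambda=\frac\lambda n\sum_i\sum_{j\equiv i}\big(w(\theta_{i+1})\xi_j\big)\big(z_j^\top\Sigma(\theta_i)^{-1}v(\theta_i)\big)+O_*(\epsilon^2).
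\]
The summands are orthogonal. Their second moments follow from \eqref{eq:cov}, Lemma~\ref{lem:avg}(a), and $w(\theta_{i+1})\Phi(\theta_{i+1},\theta)=w(\theta)$, and they give the stated limit. The last claim holds because $v^*\Sigma^{-1}v$ is uniformly Lipschitz on $[0,1]$.
\end{proof}

\subsection{Polynomial Fits for Long Records}

For longer records we fit the nonlinear terms too. We use local polynomial regression \cite{fan} on arcs of length about $g$. On so short an arc the orbit is straight up to $O(g^2)$. Spaces of polynomials of given total degree are invariant under affine maps, so no preliminary estimate of the orbit is needed.

Let $N=\lceil1/g\rceil$, and now put $\theta_i=i/N$. Let $\one_i$ indicate that $\theta\bmod1$ lies in $I_i=[\theta_i,\theta_{i+1})$; functions on this arc are evaluated at $\theta\bmod1$. Let $F_0$ be the function $F$ belonging to $f_0$, and fix a degree $D$. On each arc choose $\hat F$ so that $\hat F-F_0$ is a polynomial in $(\theta,y)$ of total degree at most $D$ and
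\begin{align}\label{eq:fit}
\int_0^{t_n}\one_i\,\pi(\theta,y)\,\big(dy^\circ-\hat F(\theta,y)\,d\theta^\circ\big)=0\qquad\text{whenever }\deg\pi\le D.
\end{align}
Find the $1$-periodic solution of $dy/d\theta=\hat F(\theta,y)$ that starts within $2g$ of $y_0$. The estimate $\hat\lambda$ is taken from its monodromy matrix.

\begin{proposition}\label{prop:poly}
Let $D\in\{2m+1,2m+2\}$ with $2\le D\le k-1$. Suppose that $n\ge g^{-3}$ and $\beta=\limsup\sqrt n\,g^D<\infty$. Then
\[
\limsup\ \sup_{f\in\cF_\delta,\,y_0}\frac{n\,\E|\hat\lambda-\lambda|^2}{V(f)}\le\big(\sqrt{K_m}+C\delta\beta\big)^2,
\]
with $C$ independent of $\delta$ and $\beta$.
\end{proposition}

\begin{proof}
Eventually $n\le g^{-2k}$, so Lemmas~\ref{lem:mom} and~\ref{lem:avg} apply. Put $a=\sqrt{N/n}$, and note that $a=O(g)$, $a=O(g^{-1/2}n^{-1/2})$, and $g^D=O(a)$.

\emph{The fit on one arc.} Use the affine coordinates
\[
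x=N(\theta-\theta_i),\qquad\zeta=\frac{y-\gamma(\theta_i)-\gamma'(\theta_i)(\theta-\theta_i)}g=z+O(g).
\]
Let $\ell_0=1,\ell_1,\dots$ be the orthonormal Legendre polynomials on $[0,1]$. Collect the products $\ell_j(x)e_\nu(\theta_i,\zeta)$ with $j+|\nu|\le D$ in a column $E_i$. Its entries form a basis of the polynomials of degree at most $D$.

Let $F_i$ be $F_0$ plus the degree $D$ Taylor polynomial of $F-F_0$ at $(\theta_i,\gamma(\theta_i))$. Define $\varrho_i(\theta,z)=g^{-1}(F-F_i)(\theta,\gamma(\theta)+gz)$ in the tube, and $\varrho_i=0$ outside it. On $I_i$, Taylor's theorem gives $|\varrho_i|\le C\delta g^D\jb z^{D+1}$. On bounded sets of $z$, the first two $z$-derivatives of $\varrho_i$ are also $O(\delta g^D)$.

By \eqref{eq:obs}, $dy^\circ-F\,d\theta^\circ=g\tilde s\,dW$, where $\tilde s=s-Gs_0=s+O(g|Z|)$. Write $\hat F-F_i=g\,C_iE_i$ with a coefficient matrix $C_i$. If the path stays in the tube, \eqref{eq:fit} reads $C_i\Gamma_i=M_i+R_i$, where
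\[
\Gamma_i=\frac Nn\int\one_iE_iE_i^\top d\theta^\circ,\qquad M_i=\frac Nn\int\one_i(\tilde s\,dW)E_i^\top,\qquad R_i=\frac Nn\int\one_i\varrho_iE_i^\top d\theta^\circ.
\]
The integrals run over $[0,t_n]$ and make sense for the extended process, with $d\theta^\circ=\omega\,dt+gs_0\,dW$.

Lemma~\ref{lem:avg}(b) applies to the weights $\kappa=N\one_ix^j$. It shows first that $(N/n)\int\one_i\jb Z^{2j}dt=O_*(1)$ for each $j$. With BDG, this gives $M_i=O_*(a)$ and $R_i=O_*(\delta g^D)$, and it shows that the stochastic part of $\Gamma_i$ is $O_*(ga)$. The same lemma, together with orthonormality and $\Sigma(\theta)=\Sigma(\theta_i)+O(g)$, then gives $\Gamma_i=I+O_*(g^{3/4})$.

By a union bound, $\max_i\|\Gamma_i-I\|\le\frac12$ outside an event whose probability is $O(g^q)$ for every $q$. Discard this event and the exit event. Then
\begin{align}\label{eq:coef}
C_i=O_*(a),\qquad C_i=M_i+O_*(g^{3/4}a+\delta g^D).
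\end{align}

\emph{The fitted orbit.} In the variable $z$, the fitted equation is
\[
z'=G(\theta,gz)/g+H(\theta,z),\qquad H=C_iE_i-\varrho_i\ \text{ on }I_i.
\]
Let $\eta=\int_0^1\|H(\theta,\cdot)\|_{C^2}\,d\theta$, where the norm is taken on a sufficiently large fixed ball. By \eqref{eq:coef} and Minkowski's inequality, $\eta=O_*(a)=O_*(g)$. We may therefore also discard the event that $\eta$ exceeds a small constant.

By Gronwall's inequality, solutions starting in $\{|z|\le3\}$ stay in the large ball for one period. Their period map sends $0$ to a point of size $O(\eta)$, and its derivative is $\Phi(1,0)+O(g+\eta)$. Since $I-\Phi(1,0)$ is uniformly invertible, this map has exactly one fixed point in $\{|z|\le3\}$. The corresponding periodic solution is $O(\eta)$. As $|Z_0|\le1$, it is the solution selected by the estimator.

The linearization along this solution differs from $A+\nabla H(\theta,0)$ by $O(g\eta+\eta^2)$ in $L^1$. Hence \eqref{eq:pert} gives
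\begin{align}\label{eq:lin}
\hat\lambda-\lambda=\lambda\int_0^1w\,\nabla H(\theta,0)\,v\,d\theta+O_*(ga).
\end{align}

\emph{The leading term.} Write $v_i=v(\theta_i)$ and $w_i=w(\theta_i)$. The part of the integral in \eqref{eq:lin} over $I_i$ is
\[
\frac1N\Big(w_iC_i\,b_i+O_*(ga+\delta g^D)\Big),\qquad b_i=\int_0^1\nabla_\zeta E_i(x,0)\,v_i\,dx.
\]
Nonconstant Legendre polynomials integrate to zero. So $E_i^\top b_i=h(\theta_i,\zeta)$, by \eqref{eq:h} and the remark after it. Substituting \eqref{eq:coef}, and using $g^{3/4}a=O(g^{1/4}n^{-1/2})$, we find
\[
\hat\lambda-\lambda=\Xi+O_*(g^{1/4}n^{-1/2})+O_*(\delta g^D),\qquad\Xi=\frac\lambda n\sum_i\int_0^{t_n}\one_i\,h(\theta_i,\zeta)\,w_i\tilde s\,dW.
\]
The constant in the last remainder does not depend on $\delta$ or $\beta$. The arcs are disjoint, so It\^o's isometry and Lemmas~\ref{lem:avg}(b) and~\ref{lem:h} give
\[
n\,\E|\Xi|^2=\frac{|\lambda|^2}N\sum_i\big(w_iQ(\theta_i)w_i^*\big)\,\E_{\theta_i}|h(\theta_i,\cdot)|^2+O(g^{3/4})=K_mV+o(1).
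\]
Since $V$ is bounded below on $\cF_{\delta_0}$, the triangle inequality in $L^2$ completes the proof.
\end{proof}

\subsection{The Sharp Bound}

It remains to relate $V$ to the constant $V_0$ of \eqref{eq:jav}. The upper estimate below uses a known device for non-normal matrices, the combination of Blaschke products with von Neumann's inequality (see, e.g., \cite{szehr}). That inequality states that $\|B(M)\|\le\sup_{|z|\le1}|B(z)|$ whenever $\|M\|\le1$ and $B$ is analytic near the closed unit disk.

\begin{proposition}\label{prop:comp}
Let $\mu$ run over the other $d-1$ nontrivial multipliers, with multiplicity. Then
\begin{align}\label{eq:comp}
V_0\le V\le V_0\prod_\mu\left|\frac{1-\bar\mu\lambda}{\lambda-\mu}\right|^2.
\end{align}
We have $V=V_0$ if and only if $Qw^*$ is parallel to $v$ for every $\theta$. In particular, $V=V_0$ in the plane.
\end{proposition}

\begin{proof}
Put $S=w\Sigma w^*$. Differentiation gives $S'=wQw^*>0$, and $S(1)=|\lambda|^{-2}S(0)$. Therefore
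\[
V_0=|\lambda|^2\int_0^1d\log S,\qquad V=|\lambda|^2\int_0^1\Theta\,d\log S,\qquad\Theta=(w\Sigma w^*)(v^*\Sigma^{-1}v).
\]
By Cauchy-Schwarz, $\Theta\ge|wv|^2=1$, with equality exactly where $\xi=\Sigma w^*-Sv$ vanishes. This vector satisfies
\[
\xi'=A\xi+Qw^*-(wQw^*)v,\qquad\xi(1)=\xi(0)/\bar\lambda.
\]
If $\xi\equiv0$, then $Qw^*$ is parallel to $v$. Conversely, if they are always parallel, then $\xi'=A\xi$. This forces $\xi\equiv0$, because $1/\bar\lambda$ lies outside the unit disk and is not a multiplier.

For the upper bound, fix $\theta$ and write $\Phi=\Phi(\theta+1,\theta)$. We have $\Phi\Sigma\Phi^\top\le\Sigma$, so $M=\Sigma^{-1/2}\Phi\Sigma^{1/2}$ has norm at most $1$. Let $B(z)=\prod_\mu(z-\mu)/(1-\bar\mu z)$. Then $B(M)$ vanishes on the generalized eigenspaces of the $\mu$, so $B(M)=B(\lambda)\,\Sigma^{-1/2}vw\Sigma^{1/2}$. Its norm is $|B(\lambda)|\sqrt\Theta$, and von Neumann's inequality bounds this by $1$.
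\end{proof}

The equality condition says that $v$ is orthogonal, in the inner product $Q^{-1}$ set by the noise, to the span $\ker w$ of the other transverse modes. We can now state the main result.

\begin{theorem}\label{thm:main}
Let $d\ge1$, $k\ge3$ and $0<\delta\le\delta_0$, and let $n\to\infty$ and $g\to0$.

\textup{(a)} Let $m\ge0$ be an integer and $D=\min(2m+2,k-1)$. If $ng^{4m}\to\infty$ and $ng^{2D}\to0$, then
\begin{align}\label{eq:main}
\boxed{\ \inf_T\ \sup_{f\in\cF_\delta,\ y_0}\ \frac{n\,\E|T-\lambda(f)|^2}{V(f)}\ \longrightarrow\ \binom{m+1+d/2}{m},\ }
\end{align}
where $V$ is given by \eqref{eq:V} and satisfies \eqref{eq:comp}.

\textup{(b)} If $ng^{4m}\to\infty$ and only $\beta=\limsup\sqrt n\,g^D<\infty$, then
\[
K_m\le\liminf\cR_\delta\le\limsup\cR_\delta\le\big(\sqrt{K_m}+C\delta\beta\big)^2.
\]
Thus the local minimax constant, obtained by letting $\delta\to0$ afterward, is still $K_m$.

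\textup{(c)} If $ng^{2k-2}\to\infty$, then $\cR_\delta\to\infty$, so no estimator has mean squared error $O(1/n)$ uniformly on $\cF_\delta$.
\end{theorem}

\begin{proof}
Part (c) is Proposition~\ref{prop:low}(b), and part (a) is the case $\beta=0$ of part (b). In (b), eventually $n\le g^{-2k}$, so the lower bound is Proposition~\ref{prop:low}(a). The hypotheses force $D>2m$, so $D\in\{2m+1,2m+2\}$. Proposition~\ref{prop:poly} gives the upper bound along the terms with $n\ge g^{-3}$. If infinitely many terms have $n<g^{-3}$, then $m=0$, and $ng^4\to0$ along them. There Proposition~\ref{prop:sec} gives $\limsup\cR_\delta\le1+C/p$ for every $p$.
\end{proof}

These cases cover every sequence $(n,g)\to(\infty,0)$, up to subsequences. Indeed, pass to a subsequence on which each $ng^{2j}$ has a limit in $[0,\infty]$. Either (c) applies, or (b) applies with the largest $m$ for which $ng^{4m}\to\infty$.

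\section{Numerical Comparison}

Javeed \cite{javeed} reports simulations of section-based estimates for a van der Pol orbit and a Lorenz orbit, with $n=100$. In both, $ng^4<10^{-4}$, so the natural comparison is with the case $m=0$. Table~\ref{tbl} places his standard deviations beside the range that \eqref{eq:comp} allows for $\sqrt{V/n}$. We ran no new simulations.

\begin{table}[h]
\centering\small
\caption{The range \eqref{eq:comp}, computed from the rounded multipliers in \cite{javeed}, and the standard deviations over 100 realizations reported there.}\label{tbl}
\begin{tabular}{l c|c c|c}
Orbit & $\lambda$ & lower limit for $\sqrt{V/n}$ & upper limit & reported\\
\hline
van der Pol & $0.3854$ & $0.0532$ & $0.0532$ & $0.0541$\\
Lorenz & $-0.6162$ & $0.0606$ & $0.0987$ & $0.0749$\\
Lorenz & $-0.0026$ & $0.0009$ & $0.0015$ & $0.0014$
\end{tabular}
\end{table}

The planar value agrees with the theory to within sampling error. Both Lorenz values exceed $\sqrt{V_0/n}$ and fall within the range \eqref{eq:comp}. The gap seen in \cite{javeed} is therefore compatible with an efficient estimator.

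In other systems the gap can be arbitrarily large. Take isotropic noise and a circular orbit in $\R^3$ traversed at constant speed. Suppose that, in the radial and vertical coordinates, $A$ is constant, with distinct eigenvalues $-a_1,-a_2<0$ and eigenvectors meeting at an angle $\vartheta$. In the eigenbasis, $\Sigma_{ij}=Q_{ij}/(a_i+a_j)$ and $Q_{12}^2=Q_{11}Q_{22}\cos^2\vartheta$. For either multiplier,
\[
\frac V{V_0}=\Sigma_{ii}(\Sigma^{-1})_{ii}=\left(1-\frac{4a_1a_2}{(a_1+a_2)^2}\cos^2\vartheta\right)^{-1}.
\]
This tends to infinity as $\vartheta\to0$ and $a_1/a_2\to1$.

\section{Concluding Remarks}

Theorem~\ref{thm:main} identifies the range in which a linear model gives the right uncertainty:
\begin{quote}
\textit{For $n\ll g^{-4}$, the best guaranteed mean squared error is asymptotically $V/n$, and regression between many sections approaches it. For $n\gg g^{-4}$, every estimator loses a factor of at least $2+d/2$ relative to $V/n$.}
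\end{quote}
The proof shows where the jumps come from. A term of degree $2m+1$ in the drift changes the fitted slope by order $g^{2m}$. Once this exceeds $n^{-1/2}$, the term has to be estimated, and it is correlated with the linear term. Even terms are uncorrelated with the linear term and cost nothing. The same parity effect is familiar in local polynomial regression \cite{fan}. Here the dynamics fixes the bandwidth, and Proposition~\ref{prop:low} shows that no method avoids the cost.

Three comments concern scope.
\begin{itemize}
\item The lower bounds are proved for the continuously observed path, so they also hold for every scheme that samples it.
\item The polynomial estimator uses $F_0$ only to obtain the factor $\delta$ in Theorem~\ref{thm:main}(b). Under the hypotheses of part (a), the same proof works with $F_0$ replaced by $0$. The estimators then require only $g$, the tubular coordinates, and a rough location for $\lambda$.
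\item We have not treated repeated multipliers, degenerate noise, or a bounded number of cycles. Nor have we determined the exact risk for fixed $\delta$ at the transitions, or the rate of divergence in Theorem~\ref{thm:main}(c).
\end{itemize}

\end{document}
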